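# The Price of Resampling Stability in Robust Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many recent support vector machines (SVMs) use capped asymmetric losses in order to be robust to label noise and stable for resampling at once. In this paper, we determine how far these goals are compatible, over all learning algorithms. Suppose that the data have margin $\gamma$ apart from a mislabeled fraction $\eta$, and that a linear learner guarantees error $\alpha\eta+o(1)$. We prove that the best worst-case expected cosine between the normals fitted on two independent samples is $(\alpha\gamma)^2(1+O(\alpha^{-1/3}))$ for $1\le\alpha\le1+1/\gamma$. Hence a constant noise ratio forces nearly orthogonal normals on some distribution, however large the sample. We further show that $M$ arbitrary features, or any normalized kernel with norm bound $M$, leave a stable learner with ratio $\Omega(1/(\gamma\log M))$. For kernels this order is attained. Finally, a vote of ramp loss SVMs is stable and has a constant ratio.

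## 1. Introduction

The support vector machine of Cortes and Vapnik [1] separates two classes by a hyperplane with a large margin. Much later work changes its hinge loss to repair one of two weaknesses.

The first weakness is instability for resampling: two samples from one population may give different hyperplanes. Huang et al. [2] introduced the pinball loss for this reason. The second is sensitivity to label noise, against which Wu and Liu [3] capped the hinge loss. Shen et al. [4] and Tang et al. [5] combined asymmetry with truncation. Qi and Yang [6] proposed the capped asymmetric elastic net SVM (CaENSVM) with the explicit aim of having both properties, and supported it by an influence function calculation. Du and Yang [7] continued this line. These papers raise the question of whether any loss, or any algorithm, can reach that aim.

The known limits concern convex losses. At margin $\gamma$, the hinge loss multiplies the noise rate by at most $1+1/\gamma$. Ben-David et al. [8] showed that no convex loss improves this by more than a factor of two; see also Long and Servedio [9]. Birnbaum and Shalev-Shwartz [10] obtained gains with kernels. Daniely et al. [11] proved that efficient convex methods have ratio at least $1/\gamma$ with kernels, and at least $1/\sqrt\gamma$ with finitely many features, up to logarithmic factors. None of these lower bounds applies to a capped loss.

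Limits on stability have been studied separately. Ellis [12] analyzed the instability of regression estimators through their singularities. Topological arguments limit list replicability [13, 14], including that of large-margin halfspaces [15]. Chakraborty et al. [16] derived minimax rates for estimators constrained to be insensitive to one observation. We instead compare two independent runs, and measure the cost of their agreement in tolerance to label noise.

The main contributions are as follows:

(i) We determine the trade-off curve between noise ratio and resampling stability for linear classifiers, with its leading constant (Theorem 1). The impossibility part makes no assumption on the loss or the optimizer.

(ii) We prove that fixed features and kernels help a stable learner by only a logarithmic factor (Theorem 2), and that this is sharp for kernels (Theorem 3).

(iii) We show that a uniformly bounded influence function imposes the same limit on tolerance to label noise (Corollary 2).

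(iv) We observe that voting among capped-loss classifiers achieves both goals (Proposition 1).

Section 2 gives the definitions. Section 3 describes the learner that attains the trade-off curve. Section 4 contains the theorems and proofs, Section 5 gives a numerical illustration, and Section 6 concludes.

## 2. Background

Instances $x$ lie in the unit ball of $\mathbb R^d$, labels are $y\in\{+1,-1\}$, and $z=yx$. A margin $\gamma\in(0,1)$ is fixed. The sample $S$ consists of $n$ independent draws from a distribution $P$.

A *learner* specifies, for every $d$ and $n$, a measurable map from $S$ to a score function $f_S$. It may be randomized, provided that its scores are integrable for each $S$. It is *linear* if $f_S(x)=w_S^Tx$.

### 2.1. SVM with Capped Losses

The CaENSVM [6] solves

$$\min_w\ \frac12\|w\|^2+\frac cn\sum_{i=1}^n\min\{l_{aEN}(1-y_iw^Tx_i),\,s\},\tag{1}$$

where $l_{aEN}(u)$ equals $\frac\theta2u^2+(1-\theta)|u|$ for $u\ge0$ and $\tau$ times this quantity for $u<0$. The choice $\theta=\tau=0$, $s=1$ gives the ramp loss $l_{\rm Ramp}(u)=\min\{1,\max(u,0)\}$.

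### 2.2. Robustness to Label Noise

The noise level of $P$ and the expected error of a learner are

$$\eta(P)=\inf_{\|w\|\le1}P(w^Tz<\gamma),\qquad R_n(P)=\mathbb E\,P(yf_S(x)\le0).$$

A learner has *noise ratio* $\alpha$ if, for each $d$, there are $\varepsilon_n\to0$ such that

$$R_n(P)\le\alpha\,\eta(P)+\varepsilon_n\quad\text{for all }P.\tag{2}$$

This is the usual agnostic criterion [8, 11].

We call $P$ *$\eta$-mislabeled* if some $w$ with $\|w\|\le1$ satisfies $|w^Tx|\ge\gamma$ almost surely and $P(w^Tz<0)\le\eta$. Such a $P$ arises from separable data by flipping labels only, and $\eta(P)\le\eta$. All our hard distributions are of this kind.

### 2.3. Stability for Resampling

For a linear learner, put $\hat w_S=w_S/\|w_S\|$, with $\hat w_S=0$ if $w_S=0$. The expected cosine between two independent runs is

$$C_n(P)=\mathbb E\,\hat w_S^T\hat w_{S'}=\|\mathbb E\,\hat w_S\|^2.$$

The best stability compatible with ratio $\alpha$, at noise levels up to $\eta_0$, is

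$$C^*(\alpha,\eta_0)=\sup\ \inf_d\ \liminf_{n\to\infty}\ \inf_{\eta(P)\le\eta_0}C_n(P),$$

where the supremum is over linear learners with noise ratio $\alpha$.

For nonlinear scores we use

$$V_n(P)=\int\operatorname{Var}(f_S(x))\,dP,\qquad R_n^{1}(P)=\mathbb E\,P(yf_S(x)<1).$$

Shrinking $f_S$ makes $V_n$ small at no cost in $R_n$. We therefore pair $V_n$ with the margin error $R_n^1$, so that fluctuations are measured in units of the learner's own margin.

## 3. Aggregated Ramp Loss-Based SVM

### 3.1. The Model

For $n\ge4$, let $B=\lfloor\sqrt n\rfloor$, $\delta=\gamma B^{-1/4}$ and $\gamma'=\gamma-\delta$. Take disjoint blocks $S_1,\dots,S_B$ of $B$ observations each, and let

$$w_t\in\operatorname*{argmin}_{\|w\|=1}\sum_{(x,y)\in S_t}l_{\rm Ramp}\Big(\frac{\gamma-yw^Tx}{\delta}\Big),\tag{3}$$

with the same measurable tie-breaking rule in every block. The $w_t$ are independent and identically distributed.

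The loss in (3) is $1/\delta$-Lipschitz and lies between the indicators of $w^Tz<\gamma'$ and $w^Tz<\gamma$. By symmetrization and contraction [17], the expected risk of $w_t$ exceeds the smallest risk by at most $2/(\delta\sqrt B)$. Therefore

$$\mathbb E\,P(w_t^Tz<\gamma')\le\eta(P)+\zeta_n,\qquad\zeta_n=\frac2{\gamma B^{1/4}}.\tag{4}$$

### 3.2. The Algorithm

We use a randomized form of Breiman's bagging [18].

> **Algorithm 1.**
> **Require:** $S$, $\gamma$, and $q\in[0,1]$.
> (1) Compute $w_1,\dots,w_B$ by (3), and their average $w_{\rm av}$.
> (2) **Return** $w_{\rm av}$ with probability $q$, and $w_1$ otherwise.

This algorithm establishes what is statistically possible. We do not claim that it is efficient. Under the randomized exponential time hypothesis, no linear learner attains a constant ratio in polynomial time [19].

## 4. Properties of Stable Classifiers

### 4.1. Equilibrium Distributions

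Both impossibility proofs use a classical equilibrium principle [20]. Let $\Delta_k$ be the simplex of probability vectors in $\mathbb R^k$.

**Lemma 1.** *If $v:\Delta_k\to\mathbb R^k$ is continuous, there is $p\in\Delta_k$ such that $v_i(p)=\min_jv_j(p)$ whenever $p_i>0$.*

*Proof.* By Brouwer's theorem, the map sending $p$ to the projection of $p-v(p)$ onto $\Delta_k$ has a fixed point. There, $v(p)^T(p'-p)\ge0$ for every $p'\in\Delta_k$, which gives the claim. □

We apply this with $p$ the weights of finitely many data points and $v_i(p)$ the learner's mean margin at the $i$-th point. For fixed $n$, this mean is a polynomial in $p$, even when the learner is discontinuous.

### 4.2. The Trade-Off for Linear Classifiers

**Theorem 1** (trade-off curve). *Let $0<\eta_0<\gamma/(1+\gamma)$ and $1\le\alpha\le1+1/\gamma$. Then*

$$(\alpha-1)\gamma\ \le\ \sqrt{C^*(\alpha,\eta_0)}\ \le\ (\alpha+7\alpha^{2/3})\gamma.\tag{5}$$

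*If $\eta_0\le\gamma/4$, then also $\sqrt{C^*(\alpha,\eta_0)}\ge\alpha\gamma/2$. The upper bound is witnessed by $\eta_0$-mislabeled distributions in dimension at most $1+1/\gamma$.*

*Proof.* **Step 1: attainability.** Run Algorithm 1 with $q=(\alpha-1)\gamma$. If $w_{\rm av}^Tz\le0$, the fraction $\beta$ of blocks with $w_t^Tz<\gamma'$ satisfies $(1-\beta)\gamma'-\beta\le0$. Thus $\beta\ge\gamma'/(1+\gamma')$. By (4) and Markov's inequality, $w_{\rm av}$ has expected error at most $(1+1/\gamma')(\eta(P)+\zeta_n)$. Consequently,

$$R_n(P)\le(1+q/\gamma')(\eta(P)+\zeta_n)=\alpha\eta(P)+o(1)$$

uniformly in $P$ and $d$.

Now let $\eta(P)\le\eta_0$ and $g=\gamma-(1+\gamma)\eta_0>0$. For an independent test point $z$, (4) gives

$$\|\mathbb Ew_1\|\ge\mathbb E\,w_1^Tz\ge\gamma'-(1+\gamma')(\eta_0+\zeta_n)=g-o(1).$$

Since $\mathbb E\|w_{\rm av}-\mathbb Ew_1\|\le B^{-1/2}$, the normalized average differs from $\mathbb Ew_1/\|\mathbb Ew_1\|$ by at most $2B^{-1/2}/\|\mathbb Ew_1\|$ in mean. Hence, uniformly,

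$$\mathbb E\hat w_S=q\,\frac{\mathbb Ew_1}{\|\mathbb Ew_1\|}+(1-q)\,\mathbb Ew_1+o(1).$$

It follows that $\sqrt{C^*}\ge q+(1-q)g\ge(\alpha-1)\gamma$. If $\eta_0\le\gamma/4$, then $g\ge\gamma/2$, and $q+(1-q)g\ge(q+\gamma)/2=\alpha\gamma/2$.

**Step 2: a family of distributions.** For $\kappa\in(0,1)$, put

$$a=\sqrt{1-\gamma^2},\quad b=\sqrt{1-\kappa^2},\quad k=1+\Big\lfloor\frac{ab}{(1+\kappa)\gamma}\Big\rfloor,\quad L=\frac{\kappa^2(k-1)}{b^2}.$$

Suppose that $k\ge2$; Step 5 will ensure this. In $\mathbb R^k$, take a unit vector $e$. In its orthogonal complement, take unit vectors $u_1,\dots,u_k$ forming a regular simplex, so that $\sum_iu_i=0$ and $u_i^Tu_j=-1/(k-1)$ for $i\ne j$. Define

$$z_0=e,\qquad z_i=bu_i-\kappa e\quad(1\le i\le k).$$

Fix $\mu\in(0,1/2]$. For $p\in\Delta_k$, let $P_p$ be the law of $(yz,y)$, where $y$ is a uniform sign and, independently,

$$z=z_0\text{ with probability }1-\mu,\qquad z=z_i\text{ with probability }\mu p_i.\tag{6}$$

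The unit vector $\gamma e-au_j$ has margin $\gamma$ at $z_0$. Its margin at $z_i$, $i\notin\{0,j\}$, is $ab/(k-1)-\kappa\gamma\ge\gamma$. Its margin at $z_j$ is $-ab-\kappa\gamma\le-\gamma$. So $P_p$ is $\mu p_{\min}$-mislabeled, where $p_{\min}=\min_ip_i\le1/k$.

**Step 3: an accurate normal is nearly orthogonal to $e$.** Let $J(w)$ count the indices $i\ge1$ with $w^Tz_i<0$. We claim that

$$w^Te\le\frac{J(w)}k+\frac1{2L}\qquad\text{whenever }\|w\|\le1.\tag{7}$$

Write $h=w^Te$ and $\beta=J/k$. We may assume $h>\beta$. Let $u$ be the sum of the $u_i$ over the $k-J$ indices with $w^Tz_i\ge0$. Then $\|u\|^2=J(k-J)/(k-1)$. Adding those $k-J$ inequalities gives

$$\kappa(k-J)h\le b\,w^Tu\le b\sqrt{1-h^2}\,\|u\|.$$

Squaring yields $L(1-\beta)h^2\le\beta(1-h^2)$. Since $1-h^2\le2(1-\beta)$ and $\beta<1$, we obtain $Lh^2\le2\beta$. Thus $h-\beta\le h-Lh^2/2\le1/(2L)$, proving (7).

**Step 4: the equilibrium.** Consider any linear learner satisfying (2) in dimension $k$, and write $\varepsilon=\varepsilon_n$, which we may take positive. Set $\mu=\min\{1/2,k\eta_0\}$, so that every $P_p$ is $\eta_0$-mislabeled.

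Under $P_p$, put $\bar w=\mathbb E\hat w_S$ and $r_i=\operatorname{Prob}(\hat w_S^Tz_i<0)$. Then

$$\bar w^Tz_i\ge-r_i,\qquad(1-\mu)r_0+\mu\sum_{i=1}^kp_ir_i\le\alpha\mu p_{\min}+\varepsilon.\tag{8}$$

Choose $p$ by Lemma 1 with $v_i(p)=\bar w^Tz_i$, $1\le i\le k$.

*Case 1: $p_{\min}\ge\sqrt\varepsilon$.* All the numbers $\bar w^Tu_i$ are equal. They sum to zero, so $\bar w$ is a multiple of $e$. Dividing the second inequality in (8) by $\mu p_{\min}$ gives

$$\mathbb EJ(\hat w_S)=\sum_{i\ge1}r_i\le\alpha+\sqrt\varepsilon/\mu.$$

We bound $\bar w^Te$ from above by (7), and from below by $-r_0\ge-\alpha/k-2\varepsilon$. Therefore

$$\|\bar w\|\le\frac\alpha k+\frac1{2L}+o(1).\tag{9}$$

*Case 2: $p_{\min}<\sqrt\varepsilon$.* By (8), both $r_0$ and $\sum_ip_ir_i$ are at most $\varepsilon'=\alpha\sqrt\varepsilon+\varepsilon/\mu$. The equilibrium property gives

$$\min_{i\ge1}\bar w^Tz_i=\sum_ip_i\,\bar w^Tz_i\ge-\varepsilon',$$

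and also $\bar w^Tz_0\ge-\varepsilon'$. The vectors $z_0,\dots,z_k$ span $\mathbb R^k$ and satisfy $k\kappa z_0+\sum_{i\ge1}z_i=0$. Their convex hull therefore contains a ball about the origin, of a radius $\varrho>0$ independent of $n$. Hence $\|\bar w\|\le\varepsilon'/\varrho=o(1)$, and (9) holds again.

**Step 5: parameters.** We may assume that the right side of (5) is less than one. Take $\kappa=\alpha^{-1/3}/2$. Then $\gamma<1/8$ and $\gamma<1/\alpha\le2\kappa$, so $\gamma^2\le\kappa/4$. Since $\kappa\le1/2$,

$$\frac1k<\frac\gamma a\sqrt{\frac{1+\kappa}{1-\kappa}}\le\gamma\Big(1+\frac\kappa4\Big)\Big(1+\frac{3\kappa}2\Big)\le\gamma(1+2\kappa).$$

Thus $\alpha/k\le(\alpha+\alpha^{2/3})\gamma$. Moreover, $k>1/(2\gamma)>4$, so $k-1\ge4k/5\ge2/(5\gamma)$ and $1/(2L)\le5\alpha^{2/3}\gamma$. Substituting in (9) proves the upper bound. □

For a general learner, the hard distribution may depend on $n$. For the usual algorithms it does not. Call a linear learner *equivariant* if applying an orthogonal map to the instances applies the same map to the law of $w_S$. The DC procedure of [6], started at zero, is equivariant, also when its parameters are chosen by cross-validation.

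**Corollary 1.** *Let $P$ be the distribution (6) with uniform $p$, embedded in any dimension $d\ge k$. Every equivariant linear learner satisfies, for every $n$,*

$$\sqrt{C_n(P)}\le\frac{R_n(P)}\mu+\frac1{2L}.\tag{10}$$

*Proof.* The distribution is invariant under permutations of the $u_i$ and under orthogonal maps of the remaining $d-k$ coordinates. So $\bar w$ is a multiple of $e$. Apply (7), together with $\mathbb EJ/k\le R_n/\mu$ and $-\bar w^Te\le r_0\le R_n/\mu$. □

*Remark 1.* A constant noise ratio allows an expected cosine of only $O(\gamma^2)$, at arbitrarily small positive noise levels. At the other end, $C^*=1$ requires $\alpha\ge1/\gamma-7\gamma^{-2/3}$, which is the hinge loss ratio to first order. Between these ends, (5) shows that the coin toss in Algorithm 1 is asymptotically optimal as $\alpha$ grows.

### 4.3. Arbitrary Features and Kernels

**Definition 1.** Let $M\ge2$ be an integer. A class $F$ of score functions has *size $M$* in either of two cases:

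(a) $F$ is a linear space of dimension at most $M$.

(b) $F=\{x\mapsto\langle v,\psi(x)\rangle:\|v\|\le M\}$, where $\psi$ maps into the unit ball of a Hilbert space.

Put $\vartheta=0$ in case (a) and $\vartheta=1/2$ in case (b).

Case (a) has no norm constraint. Case (b) covers every kernel with $K(x,x)\le1$. Throughout, $c_0=10^{-7}$; we have not optimized this constant.

**Theorem 2.** *Let $d\ge\gamma^{-3}$, let $F$ have size $M$, and let $0<\eta\le1/2$. Put*

$$\mu=\min\Big\{1,\ \frac{c_0\,\eta}{\gamma\ln M}\Big\}.\tag{11}$$

*For every $n$ and every learner with values in $F$, there is an $\eta$-mislabeled distribution $P$ such that*

$$R_n^1(P)\ \ge\ \frac{\mu^2}{\mu+4V_n(P)}\ \ge\ \mu-4V_n(P).\tag{12}$$

The main step is to construct a set on which every weighting has little label noise, but which no member of $F$ separates.

**Lemma 2.** *Let $d\ge\gamma^{-3}$, let $F$ have size $M$, and suppose that $\gamma\ln M\le c_0$. There are vectors $w_1^*,\dots,w_N^*$ and $x_0$ in the unit ball, and a finite set $A$ of labeled points, with the following properties:*

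*(i) $x_0^Tw_j^*\ge\gamma$ for all $j$.*

*(ii) For each $(x,y)\in A$, we have $|x^Tw_j^*|\ge\gamma$ for all $j$, and $yx^Tw_j^*<0$ for at most a fraction $\gamma\ln M/c_0$ of the indices $j$.*

*(iii) Every $f\in F$ satisfies $\min_{(x,y)\in A}yf(x)\le\vartheta$.*

The proof borrows three ideas. Averaging a feature map over symmetries appears in [11]. Making a problem harder through a majority with a gap is due to Bouland et al. [21]. Combining Forster's theorem [22] with a moment-matching measure that dominates a multiple of the uniform measure is due to Razborov and Sherstov [23].

*Proof.* Set

$$m=\lceil\ln M\rceil+1,\qquad\omega=400\gamma,\qquad N=\Big\lfloor\frac1{100\omega}\Big\rfloor,\qquad D=d-1.$$

Then $m\le4\ln M$ and $N\ge1/(80000\gamma)$. The hypotheses give

$$17m\omega\le\tfrac12,\qquad\frac{4m}N\le\frac{\gamma\ln M}{c_0},\qquad2D\gamma^2\ge\frac1\gamma\ge3m+\ln(4N).\tag{13}$$

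**Step 1: two measures on an interval.** Let $I=[-\pi,-\omega]\cup[0,\pi]$, and let $Q$ be a real trigonometric polynomial of degree at most $17m$. Bernstein's inequality states that $\|Q'\|_\infty\le17m\|Q\|_\infty$. With (13), it gives $\|Q\|_\infty\le2\max_I|Q|$, and hence

$$|Q(0)-Q(-\omega)|\le34m\omega\max_I|Q|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho=\rho_+-\rho_-$ on $I$, of total variation at most $34m\omega$, such that $Q(0)-Q(-\omega)=\int Q\,d\rho$ for every such $Q$.

The weight $W(t)=\cos^{32m}(t/2)$ has degree $16m$ and satisfies $0\le W(t)\le e^{-4mt^2}$ on $[-\pi,\pi]$. Define

$$\nu_+=\frac{W\cdot(\delta_0+\rho_-)}Z,\qquad\nu_-=\frac{W\cdot(\delta_{-\omega}+\rho_+)}Z,\qquad Z=1+\int W\,d\rho_-,$$

where $\delta_t$ is the unit mass at $t$. These measures agree on all trigonometric polynomials of degree at most $m$. In particular, both are probability measures. Put $t_+=0$ and $t_-=-\omega$. Since $1\le Z\le1+34m\omega$,

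$$\nu_+(\{0\})\ge e^{-34m\omega},\qquad\int e^{4mt^2+\mathbf 1(t\ne t_\pm)}\,d\nu_\pm\le1+34e\,m\omega\le e^{100m\omega}.$$

Let $t\in I^N$ have independent coordinates with law $\nu_\pm$, and let $H$ count the coordinates different from $t_\pm$. Then $\mathbb Ee^{4m\|t\|^2+H}\le e^m$. Therefore

$$\operatorname{Prob}_\pm(\|t\|>1\text{ or }H>4m)\le e^{-3m},\qquad\operatorname{Prob}_+(t=0)\ge e^{-m}.\tag{14}$$

**Step 2: two measures on the cube.** Fix $U\in\{\pm1\}^{D\times N}$. Given $t$, draw $\xi\in\{\pm1\}^D$ with independent coordinates and

$$\mathbb E[\xi_i\mid t]=\tfrac1{21}\sin\big((Ut)_i\big).$$

Let $\lambda_\pm$ be the resulting laws of $\xi$. When $t=0$, the vector $\xi$ is uniform. So (14) gives

$$\lambda_+(\xi)\ge e^{-m}2^{-D}\quad\text{for every }\xi.\tag{15}$$

For $E\subseteq\{1,\dots,D\}$, the conditional mean of $\prod_{i\in E}\xi_i$ is a trigonometric polynomial of degree at most $|E|$ in each $t_j$. It is bounded by $21^{-|E|}$. Its expectations under the two laws thus coincide if $|E|\le m$, and otherwise differ by at most $2\cdot21^{-m-1}\le e^{-3m}$.

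Let $\phi$ map the cube into the unit ball of a Hilbert space, and write $\sigma\xi$ for the coordinatewise product. By Parseval's identity, the squared norm in (16) has average at most $e^{-6m}$ over $\sigma\in\{\pm1\}^D$. Hence, for some $\sigma$,

$$\Big\|\sum_\xi(\lambda_+(\xi)-\lambda_-(\xi))\,\phi(\sigma\xi)\Big\|\le e^{-3m}.\tag{16}$$

**Step 3: margins.** Define

$$\ell_j(\xi)=2\gamma+\frac1{2D}\sum_{i=1}^DU_{ij}\xi_i.$$

Let $G_\pm$ consist of those $\xi$ for which $|\ell_j(\xi)|\ge\gamma$ for all $j$, and $\pm\ell_j(\xi)<0$ for at most $4m$ indices.

Choose $U$ uniformly at random. Given $t$ and $j$, the variables $U_{ij}\xi_i$ are independent signs with mean $\frac1{21}\sin t_j\prod_{l\ne j}\cos t_l$. By Hoeffding's inequality and (13), except with probability $2Ne^{-2D\gamma^2}\le e^{-3m}/2$,

$$\Big|\ell_j(\xi)-2\gamma-\frac1{42}\sin t_j\prod_{l\ne j}\cos t_l\Big|\le\gamma\quad\text{for all }j.$$

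Suppose that this holds and that $\|t\|\le1$. The product of cosines is then at least $1-\|t\|^2/2\ge1/2$. If $t_j\ge0$, we get $\ell_j\ge\gamma$. Otherwise $t_j\le-\omega$, so $\sin t_j\le-0.84\,\omega=-336\gamma$ and $\ell_j\le-\gamma$.

If also $H\le4m$, it follows that $\xi\in G_\pm$. By (14) and averaging, we can fix $U$ such that

$$\lambda_+(G_+^c)+\lambda_-(G_-^c)\le3e^{-3m}.\tag{17}$$

Let $X(\xi)=(\xi/\sqrt{2D},\,1/\sqrt2)$ and $x_0=(0,\,1/\sqrt2)$. For each $\sigma$, put

$$A_\sigma=\{(X(\sigma\xi),y):y=\pm1,\ \xi\in G_y\},\qquad w_j^*=\Big(\frac{(\sigma_iU_{ij})_{i\le D}}{\sqrt{2D}},\ 2\sqrt2\,\gamma\Big).$$

Then $\|w_j^*\|\le1$, $x_0^Tw_j^*=2\gamma$, and $X(\sigma\xi)^Tw_j^*=\ell_j(\xi)$. By (13), properties (i) and (ii) hold for every $\sigma$.

**Step 4: some $A_\sigma$ satisfies (iii).** Suppose instead that, for every $\sigma$, some $f_\sigma\in F$ has $yf_\sigma(x)>\vartheta$ throughout $A_\sigma$.

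In case (b), choose $\sigma$ by (16) with $\phi=\psi\circ X$. Since $|f_\sigma|\le M$, (17) gives

$$Me^{-3m}\ge\sum_\xi(\lambda_+-\lambda_-)(\xi)\,f_\sigma(X(\sigma\xi))\ge1-\tfrac32e^{-3m}-3Me^{-3m}.$$

This contradicts $e^{3m}\ge e^3M^3$.

In case (a), write $f_\sigma(X(\xi))=v_\sigma^T\phi(\xi)$ with vectors in $\mathbb R^M$. The finitely many strict inequalities survive a small perturbation of $\phi$. So we may assume that any $M$ of the $2^D\ge M$ vectors $\phi(\xi)$ are linearly independent.

Forster's theorem [22] states that such a family can be transformed by an invertible linear map, followed by normalization to unit length, so that its second-moment matrix is $I_M/M$. Apply this transformation. Apply the inverse transpose to each $v_\sigma$ and normalize it. All signs are preserved.

Now choose $\sigma$ by (16), and put $h(\xi)=v_\sigma^T\phi(\sigma\xi)$. Then $|h|\le1$, the uniform average of $h^2$ is $1/M$, and $\pm h>0$ on $G_\pm$. By (15) and (17),

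$$e^{-3m}\ge\sum_\xi(\lambda_+-\lambda_-)(\xi)\,h(\xi)\ge\sum_\xi\lambda_+(\xi)|h(\xi)|-6e^{-3m}\ge\frac{e^{-m}}M-6e^{-3m}.$$

Thus $e^{2m}\le7M$, contradicting $e^{2m}\ge e^2M^2$. □

*Proof of Theorem 2.* If $\gamma\ln M>c_0$, then $\mu\le\eta$. Give a single unit vector the labels $+1$ and $-1$ with probabilities $1-\eta$ and $\eta$. Every score has error at least $\eta$, which proves (12).

Otherwise, take $A=\{(x_i,y_i)\}_{i\ge1}$ and $x_0$ from Lemma 2. For a probability vector $p$ on $A$, let

$$P_p=(1-\mu)\delta_{(x_0,+1)}+\mu\sum_ip_i\,\delta_{(x_i,y_i)}.\tag{18}$$

The average over $j$ of the error of $w_j^*$ is at most $\mu\gamma\ln M/c_0\le\eta$. Hence every $P_p$ is $\eta$-mislabeled.

Choose $p$ by Lemma 1 with $v_i(p)=y_i\,\mathbb Ef_S(x_i)$. The restriction of $F$ to $A$ is closed and convex, so it contains the mean score. By property (iii), $v_i(p)\le1/2$ whenever $p_i>0$.

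For these indices, put $s_i=\operatorname{Var}f_S(x_i)$. Cantelli's inequality gives $\operatorname{Prob}(y_if_S(x_i)<1)\ge1/(1+4s_i)$. Jensen's inequality and $\mu\sum_ip_is_i\le V_n(P_p)$ now yield

$$R_n^1(P_p)\ge\frac\mu{1+4\sum_ip_is_i}\ge\frac{\mu^2}{\mu+4V_n(P_p)}.\qquad\square$$

*Remark 2.* The class $F$ may depend on $n$, $\gamma$ and $\eta$. The nonlinear CaENSVM of [6] returns $f(x)=\sum_iw_iK(x_i,x)$. Any $w$ whose objective is no larger than at zero has $\|w\|^2\le2cs$. If $K(x,x)\le1$, the kernel norm of $f$ is then at most $\sqrt{2csn}$. Theorem 2 therefore applies with $\ln M=O(\ln(2+csn))$, whatever the fixed kernel.

We next consider the influence function [24], which Christmann and Steinwart [25] studied for convex losses. Let $\Phi$ assign a score to each finitely supported distribution. We say that $\Phi$ has *uniformly bounded influence* if, for each finite set of labeled points and each $x$, there is $\Gamma<\infty$ such that

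$$\limsup_{\epsilon\downarrow0}\frac{|\Phi((1-\epsilon)P+\epsilon Q)(x)-\Phi(P)(x)|}\epsilon\le\Gamma\tag{19}$$

for all $P,Q$ on that set. This holds whenever the directional derivative is the $Q$-integral of an influence function that is bounded uniformly in $P$.

**Corollary 2.** *In the setting of Theorem 2, let $\Phi$ take values in $F$ and have uniformly bounded influence. Then some $\eta$-mislabeled $P$ satisfies $P(y\Phi(P)(x)\le\vartheta)\ge\mu$. In case (a), this is the ordinary classification error.*

*Proof.* Let $P_t=(1-t)P+tQ$. Applying (19) at $P_t$, towards both $P$ and $Q$, shows that $t\mapsto\Phi(P_t)(x)$ is continuous. Its right Dini derivatives are bounded in absolute value by $\Gamma/(1-t)$. Thus

$$|\Phi(P_t)(x)-\Phi(P)(x)|\le\Gamma\ln\frac1{1-t}.$$

On a finite set, every $P'$ near $P$ equals some $P_t$ with $t=\max_{i:P_i>0}(1-P_i'/P_i)$, and this $t$ tends to zero as $P'\to P$. So $\Phi(P)(x)$ is continuous in $P$.

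The case $\gamma\ln M>c_0$ is handled as before. Otherwise, apply Lemma 1 to (18) with $v_i(p)=y_i\Phi(P_p)(x_i)$. By Lemma 2(iii), every point with $p_i>0$ has margin at most $\vartheta$. □

*Remark 3.* The influence function in [6] is derived at a fixed distribution, assuming that its defining limit exists. Corollary 2 shows that such a bound cannot hold in the uniform form (19) for a method whose error is always below (11).

The logarithm in Theorem 2 has the right order for kernels. To show this, we follow the polynomial approach of [10], with the kernel of Shalev-Shwartz et al. [26].

**Theorem 3.** *Let $K(x,x')=1/(2-x^Tx')$ and $M\ge60/\gamma^2$. There is a learner with kernel norm at most $M$ such that, for every $d$ and $P$,*

$$R_n^1(P)\le\Big(32+\frac{190}{\gamma\ln M}\Big)\eta(P)+\frac{2M}{\sqrt B},\qquad V_n(P)\le\frac{M^2}B.$$

*Proof.* On each block of Section 3.1, minimize the empirical mean of $\max\{2-yf(x),0\}$ over $\|f\|_K\le M$. Return the average of the $B$ minimizers. Independence gives the variance bound. By convexity and the Rademacher bound [17], $R_n^1$ is at most the smallest population loss plus $2M/\sqrt B$.

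Let $m$ be the largest odd integer with $m\le1/\gamma$ and $5\cdot12^m\le\gamma M$. Since $\gamma M\ge\sqrt M$, maximality gives $m\ge\min\{1/(3\gamma),(\ln M)/19\}$. With $T_m$ the Chebyshev polynomial, define

$$\Lambda(t)=\int_0^t\Big(\frac{T_m(r)}r\Big)^2dr,\qquad Q(t)=\frac{2\Lambda(t)}{\Lambda(\gamma)}.$$

We have $|T_m(r)|=|\sin(m\arcsin r)|\le\min\{1,m|r|\}$. Also $|T_m(r)|\ge2mr/\pi$ for $0\le r\le\gamma$. Hence $\Lambda(1)\le2m$ and $\Lambda(\gamma)\ge0.4m^2\gamma$. So $Q$ is odd, $Q\ge2$ on $[\gamma,1]$, and $|Q|\le10/(m\gamma)$ on $[-1,1]$.

The absolute coefficients of $T_m$ sum to at most $(1+\sqrt2)^m$, so those of $Q$ sum to at most $5\cdot6^m/\gamma$. Since $K=\sum_l2^{-l-1}(x^Tx')^l$, the function $(w^Tx)^l$ has norm at most $2^m$ when $\|w\|\le1$ and $l\le2m-1$. Thus $Q(w^Tx)$ has norm at most $M$. Its population loss is at most $(2+10/(m\gamma))P(w^Tz<\gamma)$. Taking the infimum over $w$ completes the proof. □

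### 4.4. Voting

The conflict disappears if one averages the predictions of the capped-loss classifiers instead of their normals. The argument is the standard one for bagging [18].

**Proposition 1.** *With $w_t$ as in (3), the score $f_S(x)=\frac3B\sum_t\operatorname{sign}(w_t^Tx)$ satisfies, for every $d$ and $P$,*

$$R_n(P)\le2(\eta(P)+\zeta_n),\qquad R_n^1(P)\le3(\eta(P)+\zeta_n),\qquad V_n(P)\le9/B.$$

*Proof.* If a fraction $\beta$ of the blocks have $w_t^Tz\le0$, then $yf_S(x)\ge3(1-2\beta)$. The two error events therefore require $\beta\ge1/2$ and $\beta>1/3$, respectively. Apply (4) and Markov's inequality. The variance bound follows from independence. □

The vote needs only polynomially many observations in $1/\gamma$ and the inverse accuracy. By Theorem 2, matching its guarantees with fixed features or a kernel requires $M=e^{\Omega(1/\gamma)}$.

## 5. Numerical Illustration

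We evaluate Corollary 1 on one explicit distribution. The values below are proved bounds, not simulation results.

Take $\gamma=0.01$, $\kappa=0.6$ and $\mu=0.1$. Then $k=50$ and $1/(2L)<0.0182$. The data lie in $\mathbb R^{50}$, and they become separable with margin $0.01$ once $0.2\%$ of the labels are corrected. Inequality (10) reads $\sqrt{C_n}\le10R_n+0.0182$.

**Table 1.** Limits for every equivariant linear learner, at every sample size.

| Expected error at most | 0.2% | 1% | 2% | 5% | 9% |
|---|---|---|---|---|---|
| Expected cosine at most | 0.0015 | 0.014 | 0.048 | 0.27 | 0.85 |

Any tuning of such a learner that keeps the error below $1\%$ gives an expected cosine below $0.014$ between two runs. An expected cosine of $0.9$ requires an error more than 45 times the noise rate.

## 6. Conclusion

In this paper, we have quantified the conflict between stability for resampling and robustness to label noise. For linear classifiers, the best expected cosine at noise ratio $\alpha$ is asymptotically $(\alpha\gamma)^2$. Features and kernels of size $M$ leave a stable learner with ratio $\Omega(1/(\gamma\log M))$, and this order is attained by a kernel. These limits hold for every loss function, whereas a vote of capped-loss classifiers avoids them.

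The results are worst-case statements about systematically mislabeled data. They do not exclude good behavior on particular datasets or under uniformly random label flips. Two questions remain: the exact trade-off curve for partially stable kernel learners, and the sharp dependence on the input dimension for finite feature maps.
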